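\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vect}{vec}
\newcommand{\Au}{\mathcal{A}_u}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\jj}{\mathrm{j}}

\title{On Worst-Case Error Bounds for Distributed Continuous-time Filtering under Frobenius-Bounded Modeling Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the steady-state mean square error of a consensus-based distributed Kalman--Bucy filter whose state matrix, measurement matrices and noise covariances are known up to given Frobenius-norm radii. We assume that the filter is stable and, unless only the covariances are uncertain, that every admissible state matrix is stable. First, we give a two-sided bound that uses only the nominal model, the radii and a resolvent bound. It replaces a bound of Lyu, Li, Shi and Shi, which we show to be false as stated. The new radius is exact for covariance errors and exact to first order in general. The upper bound exceeds the true worst case by at most the factor $\frac{\pi}{2}(1+2\kappa)(1+\theta)^2(1+\sqrt{8\pi}\,\theta)^2$, where $\theta$ and $\kappa$ are the relative sizes of the errors in the state matrix and in the process noise covariance. The factor has no other dependence on the dimension, the network or the consensus parameter. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time bound improves its value $\pi/2$ at $\theta=\kappa=0$. Moreover, under mild nondegeneracy conditions, no finite bound exists without the stability assumption on the state matrices. Finally, for connected undirected graphs, we expand the error in the inverse consensus parameter and show that stronger consensus can increase the worst-case error.
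\end{abstract}

In distributed state estimation, each node of a sensor network combines its own measurements with the estimates of its neighbors. For continuous-time systems, Olfati-Saber \cite{olfati} added a consensus term to the Kalman--Bucy filter. Battilotti et al.\ \cite{battilotti} gave a filter of this type whose error covariance at each node tends to the centralized one as the consensus parameter grows, and Perez-Salesa et al.\ \cite{perez} treated time-varying systems. These works take the model to be exact.

For a single sensor, the consequences of an inexact model have long been studied. Nishimura \cite{nishimura} considered wrong noise covariances, Griffin and Sage \cite{griffin} derived sensitivity equations, and Fitzgerald \cite{fitzgerald} described divergence. Toda and Patel \cite{toda} bounded the mean square error through the norms of the modeling errors. For networks in discrete time, see Zorzi \cite{zorzi} and Lyu et al.\ \cite{lyudiscrete}. The question is also an instance of robust $\mathcal H_2$ analysis. There, multiplier methods give upper bounds \cite{feron}, and exactness can sometimes be verified after the computation \cite{ebihara}. However, standard convex conditions for dynamic uncertainty can be conservative by a factor that grows with the dimension \cite{sznaier}. We know of no earlier bound for the problem below, with an uncertain state matrix, that has a dimension-free guarantee against the true worst case.

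The closest work is that of Lyu, Li, Shi and Shi \cite{lyu}, who analyzed the filter of \cite{battilotti} with errors in all model parameters. Their Theorem~1 places the trace of the error covariance in an interval around its nominal value, with a radius expressed through the Frobenius norms of the errors. It also asserts that the radius decays with the consensus parameter. The tightness of the interval is not examined. In addition, the two estimates that make the radius computable are incorrect, and the resulting bound fails for a scalar system with two sensors (Section~\ref{sec examples}).

We therefore ask for the best radius that the nominal model and the norm bounds permit. Our contributions are the following.
\begin{enumerate}
\item For any graph and any stabilizing consensus parameter, we give a valid radius, provided that all admissible state matrices are Hurwitz or only the covariances are uncertain (\textbf{Theorem~\ref{thm main}}). The radius is exact for covariance errors, exact to first order in general, and optimal within the factor $\pi/2$ when only the sensors are uncertain. With all parameters uncertain, the upper bound is tight within a factor that depends only on two relative error sizes. The main new step is a dimension-free inequality that controls the nonlinear effect of the state matrix error by the linear effect (Proposition~\ref{prop remainder}).
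\item Unless $\mathrm P=\mathrm{NP}$, the factor $\pi/2$ cannot be reduced in polynomial time (\textbf{Theorem~\ref{thm hard}}).
\item Under mild nondegeneracy conditions, the error is unbounded over the stable admissible models as soon as one admissible state matrix is not Hurwitz (\textbf{Theorem~\ref{thm divergence}}).
\item For connected undirected graphs, and under the same condition on the state matrices as in the first contribution, we find the limit and the $1/\gamma_u$ term of both the actual and the worst-case error in the consensus parameter $\gamma_u$ (\textbf{Theorem~\ref{thm gamma}}). This term can have either sign.
\end{enumerate}

Section~\ref{sec problem} states the problem and Section~\ref{sec indices} introduces the performance indices. Section~\ref{sec analysis} contains the theorems and their proofs. Section~\ref{sec examples} works out examples in closed form, and Section~\ref{sec conclusion} concludes.

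\textit{Notations}: $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, $\underline\lambda(\cdot)$ is the least eigenvalue, and $\dagger$ marks the pseudoinverse. Inequalities between symmetric matrices refer to the semidefinite order. We write $e_k$ for a standard basis vector, $1_N$ for the all-ones vector, $\col$ for vertical stacking and $\jj$ for the imaginary unit. For stable, strictly proper, real rational matrices,
\[
\langle G,H\rangle=\frac1{2\pi}\int_{\mathbb R}\Tr\big(G(\jj w)^*H(\jj w)\big)\,dw .
\]
A norm without subscript, $\|G\|=\langle G,G\rangle^{1/2}$, is the $\mathcal H_2$ norm, and $\|G\|_\infty=\sup_w\|G(\jj w)\|_2$.

\section{Problem Statement}\label{sec problem}

A network of $N$ sensors observes the system
\begin{equation}\label{eq system}
\dot x=Ax+\omega,\qquad y_i=C_ix+\nu_i,\quad i=1,\dots,N,
\end{equation}
with $x\in\mathbb R^n$ and $y_i\in\mathbb R^{m_i}$. The zero-mean white noises $\omega,\nu_1,\dots,\nu_N$ have intensities $Q,R_1,\dots,R_N$. They are mutually uncorrelated and uncorrelated with the initial conditions. Node $i$ has the neighbor set $\mathcal N_i$, and $\Lap$ is the graph Laplacian.

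The designer knows only nominal parameters $A_u$, $C_{i,u}$, $Q_u\ge0$ and $R_{i,u}>0$. As in \cite{lyu}, put $\Delta A=A_u-A$, $\Delta C_i=C_{i,u}-C_i$, $\Delta Q=Q_u-Q$ and $\Delta R_i=R_{i,u}-R_i$. Given nonnegative radii, a model is \emph{admissible} if $Q\ge0$, $R_i\ge0$ and
\begin{equation}\label{eq balls}
\|\Delta A\|_F\le d_0,\quad \|\Delta C_i\|_F\le d_i,\quad \|\Delta Q\|_F\le q,\quad \|\Delta R_i\|_F\le r_i .
\end{equation}
The admissible models form a compact set $\mathcal U$. We consider two questions.
\begin{enumerate}
\item How large can the steady-state error be over $\mathcal U$, and how accurately can this be computed from the nominal model and the radii?
\item How does the answer depend on the consensus parameter?
\end{enumerate}

\section{Performance Indices}\label{sec indices}

\subsection{Nominal Distributed Kalman Filter}

The filter of \cite{battilotti}, built from the nominal model, is
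\begin{equation}\label{eq filter}
\dot{\hat x}_i=A_u\hat x_i+K_i(y_i-C_{i,u}\hat x_i)+\gamma_uP\sum_{j\in\mathcal N_i}(\hat x_j-\hat x_i).
\end{equation}
Here $K_i=NPC_{i,u}^TR_{i,u}^{-1}$, and $P>0$ solves
\begin{equation}\label{eq riccati}
A_uP+PA_u^T+Q_u-P\sum_{i=1}^NC_{i,u}^TR_{i,u}^{-1}C_{i,u}P=0 .
\end{equation}
Define
\[
\Au=\diag\{A_u-K_iC_{i,u}\}_{i=1}^N-\gamma_u\Lap\otimes P,\qquad B_0=1_N\otimes I_n,\qquad B_i=-e_i\otimes K_i,
\]
and $B=[B_0,B_1,\dots,B_N]$. When $\Au$ is Hurwitz, let $W$ solve $\Au^TW+W\Au+I=0$ and set
\[
T(s)=(sI-\Au)^{-1}B=[T_0,T_1,\dots,T_N],\qquad W_i=B_i^TWB_i,\quad i=0,\dots,N .
\]
By Parseval's identity, $\langle T_iX,T_iX'\rangle=\Tr(X^TW_iX')$ for real constant matrices $X,X'$.

\subsection{Estimation Error Covariance}

Let $\eta=\col(x-\hat x_i)$. Denote by $\bar\Sigma_e$ the limit of $\E\{\eta\eta^T\}$ as $t\to\infty$, and by $\bar\Sigma_u$ the same limit when the nominal model is the true one. The two indices are
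\[
J=\Tr(\bar\Sigma_e),\qquad J_u=\Tr(\bar\Sigma_u).
\]
Collect the errors in the state and measurement matrices in
\[
D=\col(D_0,D_1,\dots,D_N),\qquad D_0=-\Delta A,\quad D_i=-\Delta C_i,
\]
and write $\Phi_A(s)=(sI-A)^{-1}$ and $\Phi_u=\Phi_{A_u}$. The next statement is a frequency-domain form of \cite[Propositions~1 and~3]{lyu}.

\begin{proposition}\label{prop J}
Consider the system \eqref{eq system} and the filter \eqref{eq filter}. Suppose that $\Au$ is Hurwitz, and that $A$ is Hurwitz or $D=0$. With $Z=T_0+TD\Phi_A$,
\begin{equation}\label{eq J}
J=\|ZQ^{1/2}\|^2+\sum_{i=1}^N\Tr(W_iR_i),\qquad
J_u=\Tr(W_0Q_u)+\sum_{i=1}^N\Tr(W_iR_{i,u}).
\end{equation}
\end{proposition}

\begin{proof}
Subtracting \eqref{eq filter} from \eqref{eq system} gives
\begin{equation}\label{eq error}
\dot\eta=\Au\eta+BDx+B_0\omega+\sum_{i=1}^NB_i\nu_i .
\end{equation}
The pair $(\eta,x)$, or $\eta$ alone if $D=0$, obeys a stable linear equation. The transfer matrices from $\omega$ and $\nu_i$ to $\eta$ are $Z$ and $T_i$. The noises are uncorrelated, so their contributions add.
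\end{proof}

The worst-case error and the best possible radius are
\[
J^*=\sup_{\mathcal U}J,\qquad \rho^*=\sup_{\mathcal U}|J-J_u| .
\]

\section{Performance Analysis}\label{sec analysis}

We use the following assumptions.

\begin{assumption}\label{ass graph}
$N\ge2$, and the graph is connected and undirected.
\end{assumption}

\begin{assumption}\label{ass nominal}
The nominal triple $(A_u,Q_u^{1/2},\col(C_{i,u}))$ is controllable and observable.
\end{assumption}

\begin{assumption}\label{ass stable}
Either every $A$ with $\|\Delta A\|_F\le d_0$ is Hurwitz, or $d_0=d_1=\dots=d_N=0$.
\end{assumption}

Under Assumption~\ref{ass nominal}, equation \eqref{eq riccati} has a unique solution $P>0$, and $A_c=A_u-N^{-1}\sum_iK_iC_{i,u}$ is Hurwitz. Under Assumptions~\ref{ass graph} and~\ref{ass nominal}, $\Au$ is Hurwitz for all large $\gamma_u$ \cite{battilotti}. Assumption~\ref{ass stable} is the counterpart of \cite[Assumption~3]{lyu} for the whole set $\mathcal U$. Its necessity is the subject of Section~\ref{sec divergence}.

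\subsection{Bounds of the Estimation Error Covariance}

We first define the quantities in the bound. Identify $D$ with the vector $v=\col(v_0,\dots,v_N)$, where $v_i=\vect(D_i)$. For an $n\times n$ matrix $Y\ge0$, define $g_Y$ and $M_Y\ge0$ by
\begin{equation}\label{eq f}
f_Y(D):=\|(T_0+TD\Phi_u)Y^{1/2}\|^2-\Tr(W_0Y)=2g_Y^Tv+v^TM_Yv .
\end{equation}
In particular, $v^TM_Yv=\|TD\Phi_uY^{1/2}\|^2$. No integration is needed to find these data. The Lyapunov equation of the system in \eqref{eq f} gives $f_Y(D)=2\Tr(S^TWBD)$, where
\begin{equation}\label{eq compute}
A_uX+XA_u^T+Y=0,\qquad \Au S+SA_u^T+BDX+B_0Y=0 .
\end{equation}
Let $\mathcal V$ be the set of matrices $V\ge0$ whose diagonal blocks, partitioned like $v$, satisfy $\Tr V_{ii}\le d_i^2$ for $i=0,\dots,N$. Two semidefinite programs define
\begin{align}
\ell(Y)^2&=\max\{\Tr(M_YV):V\in\mathcal V\},\label{eq ell}\\
m(Y)&=\max\{2g_Y^T\mu+\Tr(M_YV):V\in\mathcal V,\ V\ge\mu\mu^T\}.\label{eq m}
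\end{align}
Put $h(Y)^2=\Tr(W_0Y)+m(Y)$. The choice $\mu=0$ shows that $\ell(Y)^2\le m(Y)\le h(Y)^2$.

Next, fix a number $\beta$ such that $\|\Phi_A\|_\infty\le\beta$ whenever $\|\Delta A\|_F\le d_0$. Explicit choices are given in Remark~\ref{rem beta}. The relative sizes of the errors in $A$ and $Q$ are
\begin{equation}\label{eq relative}
\theta=\beta d_0,\qquad \kappa=\frac{q}{\underline\lambda(Q_u)+q/\sqrt n},
\end{equation}
with $\kappa=0$ if $q=0$. Thus $\kappa\le1$ whenever $q\le\underline\lambda(Q_u)$. If $d_0=\dots=d_N=0$, then $A_u$ may be unstable, and we set $g_Y$, $M_Y$ and $\theta$ to zero.

The function $f_Y$ ignores the difference between $\Phi_A$ and $\Phi_u$. The following proposition shows that the neglected term is controlled by the program \eqref{eq ell}, with no dimensional factor.

\begin{proposition}\label{prop remainder}
Suppose that Assumptions~\ref{ass nominal} and~\ref{ass stable} hold and that $\Au$ is Hurwitz. If $t\in(0,1]$ and $\|D_i\|_F\le td_i$ for $i=0,\dots,N$, then for every $Y\ge0$,
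\[
\|TD(\Phi_A-\Phi_u)Y^{1/2}\|\le t^2\theta\,\ell(Y).
\]
\end{proposition}

\begin{proof}
We may assume $D_0\ne0$. Put $\Psi=\Phi_uY^{1/2}$. For $k,l=1,\dots,n$, let $D^{kl}=De_ke_l^TD_0$. This is a real constant matrix of the same shape as $D$, and we denote its vector by $v^{kl}$.

The resolvent identity gives $\Phi_A-\Phi_u=\Phi_AD_0\Phi_u$. At each point of the imaginary axis,
\begin{align*}
\|TD\Phi_AD_0\Psi\|_F^2&\le\beta^2\|TD\|_F^2\,\|D_0\Psi\|_F^2\\
&=\beta^2\sum_{k,l}\|TDe_k\|_2^2\,\|e_l^TD_0\Psi\|_2^2
=\beta^2\sum_{k,l}\|TD^{kl}\Psi\|_F^2 .
\end{align*}
The last equality holds because $TD^{kl}\Psi$ is the product of the column $TDe_k$ and the row $e_l^TD_0\Psi$. Integration yields
\[
\|TD\Phi_AD_0\Psi\|^2\le\beta^2\Tr(M_YV),\qquad V=\sum_{k,l}v^{kl}(v^{kl})^T\ge0 .
\]
The diagonal blocks of $V$ satisfy
\[
\Tr V_{ii}=\sum_{k,l}\|D_ie_k\|_2^2\,\|e_l^TD_0\|_2^2=\|D_i\|_F^2\,\|D_0\|_F^2\le t^4d_0^2d_i^2 .
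\]
Hence $V/(t^4d_0^2)\in\mathcal V$, and $\Tr(M_YV)\le t^4d_0^2\,\ell(Y)^2$.
\end{proof}

\begin{theorem}\label{thm main}
Consider the system \eqref{eq system} and the filter \eqref{eq filter} on any graph, directed or not. Suppose that Assumptions~\ref{ass nominal} and~\ref{ass stable} hold and that $\Au$ is Hurwitz. Define $\rho=\rho_1+\rho_2+\rho_3$ by
\begin{align*}
\rho_1&=q\|W_0\|_F+\sum_{i=1}^Nr_i\|W_i\|_F,\qquad\qquad \rho_2=m(Q_u),\\
\rho_3&=\theta\,\ell(Q_u)\big(2h(Q_u)+\theta\,\ell(Q_u)\big)
+q(1+\theta)\,\ell(I)\big(2\|W_0\|_2^{1/2}+(1+\theta)\,\ell(I)\big).
\end{align*}
Then the following statements hold.
\begin{enumerate}
\item Every admissible model satisfies
\[
\max\{0,\Tr(\bar\Sigma_u)-\rho\}\le\Tr(\bar\Sigma_e)\le\Tr(\bar\Sigma_u)+\rho .
\]
\item Some admissible model satisfies $J-J_u\ge\rho_1+\frac2\pi\rho_2-\rho_3$. In particular, $\rho=\rho^*$ if $d_0=\dots=d_N=0$, and $\rho^*\le\rho\le\frac\pi2\rho^*$ if $d_0=q=0$.
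\item The upper bound satisfies
\begin{equation}\label{eq factor}
J^*\le J_u+\rho\le\frac\pi2\,(1+2\kappa)(1+\theta)^2\big(1+\sqrt{8\pi}\,\theta\big)^2J^* .
\end{equation}
\item If all radii are multiplied by $\varepsilon\to0$, with $\beta$ and the filter fixed, then $\rho=\rho^*+O(\varepsilon^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1: We show that every admissible model satisfies
\begin{equation}\label{eq key}
\Big|J-J_u-f_{Q_u}(D)+\Tr(W_0\Delta Q)+\sum_{i=1}^N\Tr(W_i\Delta R_i)\Big|\le\rho_3 .
\end{equation}
Start from $\|ZQ^{1/2}\|^2=\|ZQ_u^{1/2}\|^2-\langle Z\Delta Q,Z\rangle$.

The pair $(v,vv^T)$ is feasible in \eqref{eq m}. Therefore $f_{Q_u}(D)\le\rho_2$, and $(T_0+TD\Phi_u)Q_u^{1/2}$ has norm at most $h(Q_u)$. By Proposition~\ref{prop remainder}, this transfer matrix is within distance $\theta\ell(Q_u)$ of $ZQ_u^{1/2}$. Consequently,
\begin{equation}\label{eq part1}
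\big|\,\|ZQ_u^{1/2}\|^2-\Tr(W_0Q_u)-f_{Q_u}(D)\big|\le\theta\ell(Q_u)\big(2h(Q_u)+\theta\ell(Q_u)\big).
\end{equation}
Next, let $G=TD\Phi_A$, so that $Z=T_0+G$. By \eqref{eq ell} and Proposition~\ref{prop remainder}, $\|G\|\le(1+\theta)\ell(I)$. Also $\|T_0\Delta Q\|^2=\Tr(\Delta Q\,W_0\Delta Q)\le q^2\|W_0\|_2$. Hence
\begin{equation}\label{eq part2}
\begin{aligned}
\big|\langle Z\Delta Q,Z\rangle-\Tr(W_0\Delta Q)\big|
&=\big|2\langle T_0\Delta Q,G\rangle+\langle G\Delta Q,G\rangle\big|\\
&\le2q\|W_0\|_2^{1/2}\|G\|+q\|G\|^2 .
\end{aligned}
\end{equation}
Equations \eqref{eq J}, \eqref{eq part1} and \eqref{eq part2} give \eqref{eq key}.

Since $f_{Q_u}(D)+f_{Q_u}(-D)\ge0$, we have $|f_{Q_u}(D)|\le\rho_2$. By the Cauchy--Schwarz inequality, the sum of the trace terms in \eqref{eq key} has modulus at most $\rho_1$. Thus $|J-J_u|\le\rho$.

Item 2: Take $Q=Q_u+qW_0/\|W_0\|_F$ and $R_i=R_{i,u}+r_iW_i/\|W_i\|_F$, reading $0/0$ as $0$. These matrices are admissible because $W_i\ge0$. Let $D$ maximize $f_{Q_u}$ subject to $\|D_i\|_F\le d_i$. Then \eqref{eq key} gives
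\begin{equation}\label{eq lower}
J-J_u\ge\rho_1+\max_Df_{Q_u}(D)-\rho_3 .
\end{equation}
By Lemma~\ref{lem rounding}, the maximum is at least $\frac2\pi\rho_2$. If all $d_i$ vanish, then $\rho_2=\rho_3=0$. If $d_0=q=0$, then $\rho_3=0$. The two special cases follow.

Item 3: The first inequality is Item~1. Put $c_\theta=\frac\pi2(1+\sqrt{8\pi}\,\theta)^2$. We claim that for every $Y\ge0$,
\begin{equation}\label{eq claim}
h(Y)^2\le c_\theta\max_D\|ZY^{1/2}\|^2 ,
\end{equation}
where $D$ ranges over the admissible deviations.

Let $D^\circ$ maximize $f_Y$, and let $v^\circ$ be its vector. Comparison with $-D^\circ$ shows that $g_Y^Tv^\circ\ge0$. For $t\in(0,1]$, Lemma~\ref{lem rounding} therefore gives
\[
\|(T_0+tTD^\circ\Phi_u)Y^{1/2}\|^2\ge t^2\big(\Tr(W_0Y)+f_Y(D^\circ)\big)\ge\tfrac2\pi\,t^2h(Y)^2 .
\]
Let $\vartheta=\sqrt{\pi/2}\,\theta$. At the deviation $tD^\circ$, Proposition~\ref{prop remainder} and $\ell(Y)\le h(Y)$ yield
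\[
\|ZY^{1/2}\|\ge\sqrt{2/\pi}\;t(1-\vartheta t)\,h(Y).
\]
For $t=1/(1+2\vartheta)$ we have $t(1-\vartheta t)=(1+\vartheta)/(1+2\vartheta)^2\ge1/(1+4\vartheta)$. Since $4\vartheta=\sqrt{8\pi}\,\theta$, this proves \eqref{eq claim}.

By \eqref{eq J} and the choice of $R_i$ in Item~2, $J^*=J_Q+J_R$, where
\[
J_Q=\max_{D,Q}\|ZQ^{1/2}\|^2,\qquad J_R=\sum_{i=1}^N\big(\Tr(W_iR_{i,u})+r_i\|W_i\|_F\big).
\]
The matrices $Q_u$ and $Q_u+(q/\sqrt n)I$ are both admissible, and the second dominates $(\underline\lambda(Q_u)+q/\sqrt n)I$. So \eqref{eq claim}, with $Y=Q_u$ and with $Y=I$, gives
\[
h(Q_u)^2\le c_\theta J_Q,\qquad q\,h(I)^2\le\kappa c_\theta J_Q .
\]
Finally, use $\|W_0\|_2\le\|W_0\|_F\le\Tr W_0$ and $\Tr W_0+\ell(I)^2\le h(I)^2$ to obtain
\begin{align*}
J_u+\rho-J_R&\le\big(h(Q_u)+\theta\ell(Q_u)\big)^2+q\big(\sqrt{\Tr W_0}+(1+\theta)\ell(I)\big)^2\\
&\le(1+\theta)^2\big(h(Q_u)^2+2q\,h(I)^2\big)\\
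&\le(1+\theta)^2(1+2\kappa)\,c_\theta J_Q .
\end{align*}
The factor in front of $J_Q$ is at least one, so adding $J_R$ proves \eqref{eq factor}.

Item 4: Let $\rho_g=2\sum_{i=0}^Nd_i\|(g_{Q_u})_i\|_2$. Aligning each $v_i$ with $(g_{Q_u})_i$ shows that $\max_Df_{Q_u}(D)\ge\rho_g$. Every feasible $\mu$ in \eqref{eq m} has $\|\mu_i\|_2\le d_i$, so $\rho_2\le\rho_g+\ell(Q_u)^2$. With \eqref{eq lower}, this gives
\[
0\le\rho-\rho^*\le\ell(Q_u)^2+2\rho_3 .
\]
Under the scaling, $\ell(Q_u)$, $\ell(I)$, $\theta$ and $q$ are proportional to $\varepsilon$, and $h(Q_u)$ stays bounded. The right side is therefore $O(\varepsilon^2)$.
\end{proof}

\begin{remark}\label{rem beta}
If $A_u$ is Hurwitz and $d_0\|\Phi_u\|_\infty<1$, the small gain theorem gives Assumption~\ref{ass stable} and allows
\[
\beta=\frac{\|\Phi_u\|_\infty}{1-d_0\|\Phi_u\|_\infty}.
\]
More generally, if the closed ball of radius $d_0$ is Hurwitz, then so is a ball of some radius $d'>d_0$. See \cite{guglielmi} for the numerical study of this stability radius. Put $\sigma=(d'-d_0)/\sqrt n$. Then $A+\sigma I$ is Hurwitz for each admissible $A$, and the Schur form of $A$ allows
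\[
\beta=\sum_{k=0}^{n-1}(\|A_u\|_F+d_0)^k\sigma^{-k-1}.
\]
Neither choice involves the network or $\gamma_u$. Once $\beta$ is fixed, $\rho$ is obtained from linear matrix equations and three semidefinite programs of polynomial size.
\end{remark}

\begin{remark}
For covariance errors alone, the radius in \cite[Theorem~1]{lyu} is valid. With $K_d=\diag\{K_i\}$, it equals
\[
Nq\|W\|_F+\Big(\sum_ir_i^2\Big)^{1/2}\|K_d^TWK_d\|_F .
\]
This is never smaller than the exact radius $\rho_1$, because $\|W_0\|_F\le N\|W\|_F$ and $W_1,\dots,W_N$ are the diagonal blocks of $K_d^TWK_d$. The Cauchy--Schwarz argument behind $\rho_1$ is standard; compare \cite{toda} and \cite[Proposition~4.2]{kolarijani}. The substance of Theorem~\ref{thm main} is its treatment of the errors in $A$ and $C_i$, jointly with the covariance errors.
\end{remark}

\subsection{Optimality of the Factor $\pi/2$}

For $d_0=q=0$, Items~2 and~3 of Theorem~\ref{thm main} both give the factor $\pi/2$. We now show that this factor is the limit of polynomial-time computation.

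\begin{theorem}\label{thm hard}
Fix $1\le c<\pi/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given rational nominal parameters, radii and $\gamma_u$, always returns a number in $[J^*,cJ^*]$. The same is true of $[\rho^*,c\rho^*]$. Both statements hold even if Assumptions~\ref{ass graph}--\ref{ass stable} are satisfied, $\Au$ is Hurwitz, the graph is complete, $A_u=-I$, and only the matrices $C_i$ are uncertain.
\end{theorem}

\begin{proof}
We reduce from the problem in Lemma~\ref{lem brs}. Let $a_1,\dots,a_k\in\mathbb Q^{n-1}$, not all zero, and let $\OPT=\max_{z\in\{\pm1\}^k}\|\sum_iz_ia_i\|_2^2$. Averaging over $z$ gives $\OPT\ge\sum_i\|a_i\|_2^2$.

Fix a small rational $\varepsilon\in(0,1)$, and put
\[
N=k+1,\qquad\sigma=\varepsilon/N,\qquad p=n/\varepsilon,\qquad\gamma_u=N/\varepsilon .
\]
Rescale the vectors by a common factor so that $\|a_i\|_2\le\sigma$, and let $\tilde a_i=\col(a_i,0)\in\mathbb Q^n$. Take the complete graph, $A_u=-I$, $R_{i,u}=I$, $P=\diag\{I_{n-1},p\}$ and
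\[
C_{i,u}=\tilde a_i^T\ \ (i\le k),\qquad C_{N,u}=\sigma P^{-1},\qquad Q_u=2P+\sum_{i\le k}\tilde a_i\tilde a_i^T+\sigma^2I .
\]
Let $d_1=\dots=d_k=d$, with $d$ chosen below, and let all other radii be zero. Then $P$ solves \eqref{eq riccati}, and Assumptions~\ref{ass graph}--\ref{ass stable} hold. Moreover $Q_u=\diag\{Q',p'\}$, where $Q'\le3I$ and $p'=2p+\sigma^2\ge3$.

The gains are $K_i=N\tilde a_i$ for $i\le k$, and $K_N=N\sigma I$. Hence
\[
-\Au=H_0+H_1,\qquad H_0=I+\gamma_u\Lap\otimes P\ge I,\qquad 0\le H_1=\diag\{K_iC_{i,u}\}\le\frac\varepsilon NI .
\]
In particular, $\Au$ is symmetric and Hurwitz, and $W\le I/2$. For $\lambda>0$, let
\[
\varphi(\lambda)=\Big\|\frac1{(s+\lambda)(s+1)}\Big\|^2=\frac1{2\lambda}-\frac1{2(\lambda+1)} .
\]
The resolvent identity gives $\|\varphi(H_0+H_1)-\varphi(H_0)\|_2\le\frac58\|H_1\|_2$. Let $\Pi=N^{-1}1_N1_N^T\otimes I_n$. The matrix $H_0$ acts as the identity on the range of $\Pi$, and its other eigenvalues exceed $\gamma_u$. Since $\varphi(1)=1/4$,
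\begin{equation}\label{eq projector}
\|4\varphi(-\Au)-\Pi\|_2\le\frac{5\varepsilon}{2N}+\frac2{\gamma_u}\le\frac{5\varepsilon}N .
\end{equation}

For an admissible $D$, put $u_i=Q_u^{1/2}D_i^T$ for $i\le k$, and $F=BDQ_u^{1/2}$. The nonzero block rows of $F$ are $-N\tilde a_iu_i^T$. The quadratic part of $f_{Q_u}$ is $\chi(D)=\Tr(F^T\varphi(-\Au)F)$, and
\[
\|F\|_F^2\le N^2p'd^2\,\OPT,\qquad \Tr(F^T\Pi F)=N\Big\|\sum_{i\le k}a_iu_i^T\Big\|_F^2 .
\]
The first $n-1$ entries of $u_i$ have modulus at most $\sqrt3\,d$, and the last has modulus at most $\sqrt{p'}\,d$. A convex function on a cube is largest at a vertex. Therefore each of the first $n-1$ columns of $\sum_ia_iu_i^T$ has squared norm at most $3d^2\OPT$, and the last column has squared norm at most $p'd^2\OPT$. The last value is attained by $D_i=dz_ie_n^T$ with optimal signs $z_i$.

Let $\tau=Np'd^2/4$ and $\chi^*=\max_D\chi(D)$. Since $3n/p'\le2\varepsilon$, these estimates and \eqref{eq projector} give
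\[
(1-5\varepsilon)\,\OPT\le\chi^*/\tau\le(1+7\varepsilon)\,\OPT .
\]
The number $J_u$ does not depend on $d$, and it is bounded explicitly through $W\le I/2$. So we can choose $d$, of polynomial bit length, with $J_u\le\varepsilon^2\tau\sum_i\|a_i\|_2^2\le\varepsilon^2\tau\,\OPT$.

In this instance $J-J_u=f_{Q_u}(D)$. Comparing $D$ with $-D$, and then using the triangle inequality, we find
\[
\chi^*\le\rho^*=J^*-J_u\le J^*\le\big(\sqrt{\chi^*}+\sqrt{J_u}\big)^2 .
\]
Thus both $\rho^*/\tau$ and $J^*/\tau$ equal $(1+O(\varepsilon))\OPT$, with an absolute implied constant. For a small enough fixed $\varepsilon$, an algorithm as in the statement would approximate $\OPT$ within a constant factor below $\pi/2$. Lemma~\ref{lem brs} then implies $\mathrm P=\mathrm{NP}$.
\end{proof}

\subsection{Divergence Analysis}\label{sec divergence}

One might hope to replace Assumption~\ref{ass stable} by the knowledge that the true state matrix is Hurwitz. The next theorem shows that the radii then give no finite bound.

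\begin{theorem}\label{thm divergence}
Consider the system \eqref{eq system} and the filter \eqref{eq filter}. Suppose that Assumption~\ref{ass nominal} holds, $\Au$ is Hurwitz, $Q_u+qI>0$, and either $n\ge2$ or $A_u\neq0$. Suppose also that some Hurwitz matrix satisfies $\|\Delta A\|_F<d_0$, and that some non-Hurwitz matrix satisfies $\|\Delta A\|_F\le d_0$. Then $J$ is unbounded over the admissible models with Hurwitz $A$, even if $C_i=C_{i,u}$ and $R_i=R_{i,u}$ for all $i$.
\end{theorem}

\begin{proof}
We construct a limit $A_*$ of admissible Hurwitz matrices such that $(A_*-A_u)\Phi_{A_*}$ has a pole on the imaginary axis. Suppose that $\jj w_0$ is an eigenvalue of $A_*$, and let $L\ne0$ be the leading Laurent coefficient of $\Phi_{A_*}$ at that point. From $(sI-A_*)\Phi_{A_*}=I$ we get $A_*L=\jj w_0L$. It therefore suffices to arrange that
\begin{equation}\label{eq pole}
(\jj w_0I-A_u)L\ne0 .
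\end{equation}

First, let $A_u$ be Hurwitz. Take for $A_*$ the first non-Hurwitz point on the segment from $A_u$ to the given non-Hurwitz matrix. It has an imaginary eigenvalue $\jj w_0$, and \eqref{eq pole} holds because $\jj w_0I-A_u$ is invertible.

Second, let $A_u$ be nonzero and not Hurwitz. Take for $A_*$ the first non-Hurwitz point on the segment from the given Hurwitz matrix to $A_u$. It has an imaginary eigenvalue $\jj w_0$ and lies in the open ball. Since $A_u$ is real and nonzero, $\jj w_0I-A_u\ne0$. Hence $(\jj w_0I-A_u)e_ke_l^TL\ne0$ for some $k,l$. If \eqref{eq pole} fails, conjugate $A_*$ and the nearby Hurwitz matrices by $S=I+\varepsilon e_ke_l^T$ with small $\varepsilon\ne0$. They stay in the open ball, and $L$ becomes $SLS^{-1}$, which satisfies \eqref{eq pole}.

Third, let $A_u=0$ and $n\ge2$. Take $A_*=w_0(e_1e_2^T-e_2e_1^T)$ with small $w_0>0$. It is the limit of the Hurwitz matrices $A_*-\varepsilon I$, and $\jj w_0I-A_u$ is invertible.

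Now take $Q=Q_u+(q/\sqrt n)I>0$. With exact measurement matrices, $Z=T_0(I+(A-A_u)\Phi_A)$. The matrix $T_0(\jj w_0)$ has full column rank. So for $A=A_*$, the function $\|Z(\jj w)Q^{1/2}\|_F$ is at least a positive multiple of $1/|w-w_0|$ near $w_0$, and it is not square integrable. By Fatou's lemma and \eqref{eq J}, $J\to\infty$ along the admissible Hurwitz matrices that tend to $A_*$.
\end{proof}

\begin{remark}
Theorem~\ref{thm divergence} applies, for every $d_0>0$, to the nominal model in Case~1 of \cite{lyu}, whose state matrix is nilpotent. A finite guarantee there requires information beyond \eqref{eq balls}, such as a bound on the state covariance.
\end{remark}

\subsection{Effect of the Consensus Parameter}

Item~2 of \cite[Theorem~1]{lyu} expands two coefficients of a bound in powers of $1/\gamma_u$. Here we expand the error itself. We separate the consensus and disagreement components, as in \cite{lyu}, and use the scaling of singular perturbation theory \cite{kokotovic}.

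For an admissible model, put $E=\col(I_n,0_{n\times n})$ and
\[
\mathcal F=\begin{bmatrix}A_c&D_0-N^{-1}\sum_iK_iD_i\\0&A\end{bmatrix},\qquad
\mathcal Q=\begin{bmatrix}Q+N^{-2}\sum_iK_iR_iK_i^T&Q\\Q&Q\end{bmatrix}.
\]
Let $\Xi$ and $\Omega$ solve $\mathcal F\Xi+\Xi\mathcal F^T+\mathcal Q=0$ and $\mathcal F^T\Omega+\Omega\mathcal F+EE^T=0$. Then $J_c=\Tr(E^T\Xi E)$ is the mean square error of the centralized filter designed for the nominal model. Define
\begin{align}
\Gamma_j&=P^{-1}K_j\big([C_{j,u},\,D_j]\,\Xi-N^{-1}R_jK_j^TE^T\big),\nonumber\\
b&=\frac12\sum_{i=1}^N[\Lap^\dagger]_{ii}\Tr(P^{-1}K_iR_iK_i^T)
+2\sum_{i,j=1}^N[\Lap^\dagger]_{ij}\Tr(\Omega EK_iC_{i,u}\Gamma_j).\label{eq b}
\end{align}
If $d_0=\dots=d_N=0$, the second block, which belongs to $x$, is deleted throughout.

\begin{theorem}\label{thm gamma}
Consider the system \eqref{eq system} and the filter \eqref{eq filter}. Suppose that Assumptions~\ref{ass graph}--\ref{ass stable} hold, and let $\gamma_u\to\infty$.
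\begin{enumerate}
\item Uniformly over $\mathcal U$,
\[
\Tr(\bar\Sigma_e)=NJ_c+\frac b{\gamma_u}+O\Big(\frac1{\gamma_u^2}\Big).
\]
For a fixed model, the error is eventually decreasing in $\gamma_u$ if $b>0$, and eventually increasing if $b<0$.
\item Let $b^*$ be the largest value of $b$ among the maximizers of $J_c$ over $\mathcal U$. Then
\[
J^*=N\max_{\mathcal U}J_c+\frac{b^*}{\gamma_u}+o\Big(\frac1{\gamma_u}\Big).
\]
\item At the nominal model,
\[
b=\frac{N^2}2\sum_{i=1}^N[\Lap^\dagger]_{ii}\Tr(PC_{i,u}^TR_{i,u}^{-1}C_{i,u})>0 .
\]
Hence $b^*>0$ for sufficiently small radii. There are also instances with $b^*<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1: Let the columns of $U_0$ be orthonormal eigenvectors of $\Lap$ for its positive eigenvalues, and let $\Lambda=U_0^T\Lap U_0$. Put $U=U_0\otimes I_n$ and $\Theta=\Lambda\otimes P>0$. Then
\begin{equation}\label{eq pinv}
U\Theta^{-1}U^T=\Lap^\dagger\otimes P^{-1}.
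\end{equation}
Write $\eta=B_0\bar\eta+Uz$, so that $\|\eta\|_2^2=N\|\bar\eta\|_2^2+\|z\|_2^2$. With $\xi=\col(\bar\eta,x)$, equation \eqref{eq error} becomes
\[
\dot\xi=\mathcal F\xi+\mathcal F_{12}z+n_1,\qquad
\dot z=\mathcal F_{21}\xi+(\mathcal F_{22}-\gamma_u\Theta)z+n_2 .
\]
Here $\mathcal F_{22}=U^T\diag\{A_u-K_iC_{i,u}\}U$ and
\[
\mathcal F_{12}=-N^{-1}E\,[K_1C_{1,u},\dots,K_NC_{N,u}]\,U,\qquad
\mathcal F_{21}=-U^T\col\big(K_j[C_{j,u},\,D_j]\big).
\]
The noise $n_1$ has intensity $\mathcal Q$. The cross intensity and the intensity of $n_2$ are
\[
\mathcal Q_{21}=N^{-1}U^T\col(K_jR_jK_j^T)E^T,\qquad
\mathcal Q_{22}=U^T\diag\{K_jR_jK_j^T\}U .
\]

Put $\epsilon=1/\gamma_u$. Denote the steady-state values of $\E\{\xi\xi^T\}$, $\E\{z\xi^T\}$ and $\E\{zz^T\}$ by $\Xi_\epsilon$, $\epsilon Y_1$ and $\epsilon Y_2$. The Lyapunov equation reads
\begin{align}
\mathcal F\Xi_\epsilon+\Xi_\epsilon\mathcal F^T+\mathcal Q
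&=-\epsilon(\mathcal F_{12}Y_1+Y_1^T\mathcal F_{12}^T),\label{eq slow}\\
\Theta Y_1-\mathcal F_{21}\Xi_\epsilon-\mathcal Q_{21}
&=\epsilon(\mathcal F_{22}Y_1+Y_1\mathcal F^T+Y_2\mathcal F_{12}^T),\nonumber\\
\Theta Y_2+Y_2\Theta-\mathcal Q_{22}
&=\epsilon(\mathcal F_{21}Y_1^T+Y_1\mathcal F_{21}^T+\mathcal F_{22}Y_2+Y_2\mathcal F_{22}^T).\nonumber
\end{align}
At $\epsilon=0$, this linear system is block triangular. It is invertible because $\mathcal F$ is Hurwitz and $\Theta>0$. Its coefficients are continuous on the compact set $\mathcal U$. The solution is therefore given by a Neumann series in $\epsilon$ that converges uniformly over $\mathcal U$ for small $|\epsilon|$. At $\epsilon=0$,
\[
\Xi_0=\Xi,\qquad Y_1=-\Theta^{-1}U^T\col(P\Gamma_j),\qquad \Tr Y_2=\tfrac12\Tr(\Theta^{-1}\mathcal Q_{22}).
\]
Multiplying \eqref{eq slow} by $\Omega$ and taking traces gives $\Tr(E^T\Xi_\epsilon E)=J_c+2\epsilon\Tr(\Omega\mathcal F_{12}Y_1)$. Hence
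\[
J=NJ_c+\epsilon\big(\Tr Y_2+2N\Tr(\Omega\mathcal F_{12}Y_1)\big).
\]
By \eqref{eq pinv}, the bracket equals $b$ at $\epsilon=0$. This proves the expansion. Since $J$ is analytic in $\epsilon$, also $dJ/d\gamma_u=-b\gamma_u^{-2}+O(\gamma_u^{-3})$.

Item 2: Evaluating Item~1 at a maximizer of $J_c$ with $b=b^*$ gives the lower estimate. For the upper estimate, choose for each $\gamma_u$ a model that maximizes $J$, and let $b_{\gamma_u}$ be its coefficient. Item~1 gives
\[
J^*\le N\max_{\mathcal U}J_c+b_{\gamma_u}/\gamma_u+O(\gamma_u^{-2}).
\]
Since $J\to NJ_c$ uniformly, every limit point of these models maximizes $J_c$. Continuity of $b$ yields $\limsup b_{\gamma_u}\le b^*$.

Item 3: At the nominal model, $\mathcal F$ is block diagonal, so $\Omega=EE^T\Omega$. Also $E^T\Xi E=P$, and hence
\[
\Gamma_jE=P^{-1}K_j(C_{j,u}P-C_{j,u}P)=0 .
\]
The second sum in \eqref{eq b} vanishes, and the first has the stated value. It is positive because every $[\Lap^\dagger]_{ii}$ is positive and some $C_{i,u}$ is nonzero. The claim for small radii follows by continuity. Case~2 below has $b^*=-5/6$.
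\end{proof}

\section{Examples}\label{sec examples}

All values in this section come from closed-form expressions. Let $n=1$, and let $N=2$ nodes be joined by one edge. Take
\[
A_u=-1,\qquad C_{1,u}=1,\qquad C_{2,u}=0,\qquad Q_u=3,\qquad R_{1,u}=R_{2,u}=1 .
\]
Then $P=1$, $K_1=2$ and $K_2=0$. Writing $\gamma=\gamma_u\ge0$,
\[
\Au=-\begin{bmatrix}3+\gamma&-\gamma\\-\gamma&1+\gamma\end{bmatrix},\qquad
W=\frac1{2(4\gamma+3)}\begin{bmatrix}1+\gamma&\gamma\\\gamma&3+\gamma\end{bmatrix},\qquad
J_u=2+\frac2{4\gamma+3}.
\]

\medskip\noindent Case 1: Let $d_1=\delta>0$, with all other radii zero. In \eqref{eq compute} with $Y=Q_u$, we have $X=3/2$ and $S=(I-\Au)^{-1}\col(3-3D_1,3)$. Therefore
\[
J-J_u=\frac{3D_1^2(2\gamma^2+3\gamma+2)-3D_1(4\gamma^2+8\gamma+2)}{(4\gamma+3)(3\gamma+4)} .
\]
The worst case is $D_1=-\delta$. The program \eqref{eq m} is exact in one variable, so
\begin{equation}\label{eq example}
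\rho=\rho^*=\delta+\frac{\delta^2}2-\Big(\frac\delta{12}+\frac{7\delta^2}{24}\Big)\frac1\gamma+O\Big(\frac1{\gamma^2}\Big).
\end{equation}

This example contradicts \cite[Theorem~1]{lyu}. The radius (23) there involves a cross covariance $\bar S$ of the unknown true model. Estimate (24) bounds $\bar S$ through the stacked state covariance $\bar X$, and estimate (25) bounds $\bar X$. Here $\bar X=\frac32\,1_21_2^T$ has Frobenius norm $3$, whereas (25) asserts $\|\bar X\|_F\le3/2$.

Even with the correct $\bar X$, the denominator of (24) grows linearly in $\gamma$, while $\|W\|_F$ stays bounded. The resulting radius is $O(1/\gamma)$, which is incompatible with \eqref{eq example} for every $\delta>0$. The faulty step is (36) in \cite{lyu}, where a norm $\|Mv\|_2$ is bounded from below by $\|M\|_F\|v\|_2$. Formula (23) remains valid with the true $\bar S$, but then it cannot be evaluated from the nominal model and the radii.

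Equation \eqref{eq example} also shows that the best possible radius is eventually increasing in $\gamma$, however small $\delta$ is.

\medskip\noindent Case 2: Take $\delta=2$ in Case~1. Then
\[
\rho^*=\frac{12(\gamma+1)}{3\gamma+4},\qquad J^*=6-\frac{10\gamma+4}{(4\gamma+3)(3\gamma+4)} .
\]
Thus $b^*=-5/6$. This agrees with \eqref{eq b}, which here gives $b=\frac12+\frac1{12}D_1-\frac7{24}D_1^2$. Every finite $\gamma\ge0$ yields a smaller worst-case error than the centralized limit.

\medskip\noindent Case 3: Let $\gamma=1$ and $0<d_0<1$, with all other radii zero. We may take $\beta=1/(1-d_0)$. From \eqref{eq compute}, $f_{Q_u}(D)=\frac97D_0+\frac9{14}D_0^2$, so
\[
\rho_2=\tfrac97d_0+\tfrac9{14}d_0^2,\qquad \ell(Q_u)^2=\tfrac9{14}d_0^2,\qquad h(Q_u)^2=\tfrac{12}7+\rho_2 .
\]
For $A=-\alpha$, the exact deviation is
\[
J-J_u=\frac{3(1-\alpha^2)(17+4\alpha)}{7\alpha(\alpha^2+6\alpha+7)} .
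\]
It is decreasing in $\alpha$, because $Z=T_0(s)(s+1)/(s+\alpha)$. The rounded values are as follows.
\begin{center}
\begin{tabular}{l|ccc}
$d_0$&$0.01$&$0.1$&$0.5$\\\hline
best possible radius $\rho^*$&$0.01297$&$0.1411$&$1.192$\\
radius $\rho$ of Theorem~\ref{thm main}&$0.01313$&$0.1593$&$2.237$
\end{tabular}
\end{center}

\section{Conclusions}\label{sec conclusion}

For a stable filter and under Assumption~\ref{ass stable}, we bounded the worst-case error within a factor that depends only on the relative errors $\theta$ and $\kappa$. At $\theta=\kappa=0$ this factor is $\pi/2$, which cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$. We also showed that Assumption~\ref{ass stable} is necessary under the conditions of Theorem~\ref{thm divergence}, and that a larger consensus parameter can be harmful.

Two points remain open. We have not shown that the dependence on $\theta$ and $\kappa$ in \eqref{eq factor} is optimal. Also, when $A$ or $Q$ is uncertain, our general multiplicative guarantee concerns the upper bound $J_u+\rho$; for the radius itself we have only the additive guarantees in Items~2 and~4 of Theorem~\ref{thm main}.

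\appendix
\section{Supporting Lemmas}

The first lemma is a variant of the little Grothendieck inequality and of Nesterov's $\pi/2$ theorem \cite{nesterov}, for Euclidean balls and with a linear term. The Gaussian argument is classical. We include a proof of the form that we use.

\begin{lemma}\label{lem rounding}
Let $f(v)=2g^Tv+v^TMv$ with $M\ge0$, and let $f^*$ be its maximum subject to $\|v_i\|_2\le d_i$ for $i=0,\dots,N$. Let $m$ be the value of \eqref{eq m} for the data $(g,M)$. Then $\frac2\pi m\le f^*\le m$.
\end{lemma}

\begin{proof}
The upper bound follows from the feasible pair $(v,vv^T)$. Put $c=\sqrt{2/\pi}$. We first show that every Gaussian vector $\zeta$, centered or not, satisfies
\begin{equation}\label{eq gauss}
\E\|\zeta\|_2\ge c\,(\E\|\zeta\|_2^2)^{1/2}.
\end{equation}
Let $G,G'$ be independent standard normal variables, and let $\psi(a)=\E|a+G|$. This function is even. Its derivative $2\Pr(G\le a)-1$ is concave on $[0,\infty)$ and vanishes at $0$. So $\psi'(a)/a$ is nonincreasing, and $u\mapsto\psi(\sqrt u)$ is concave. By Jensen's inequality,
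\[
\psi(a)\ge\E\psi(aG')=\E|aG'+G|=c\sqrt{1+a^2}.
\]
After scaling, this is \eqref{eq gauss} in dimension one; the constant case is trivial. In higher dimension, let $s_k^2=\E\zeta_k^2$ and $s=(s_k)_k$. The Cauchy--Schwarz inequality gives
\[
\|s\|_2\,\E\|\zeta\|_2\ge\sum_ks_k\E|\zeta_k|\ge c\|s\|_2^2,
\]
which is \eqref{eq gauss}.

Since $M\ge0$, every vector $y$ satisfies $f(v)\ge2(g+My)^Tv-y^TMy$. Maximizing over $v$,
\begin{equation}\label{eq dual}
f^*\ge2\sum_id_i\|(g+My)_i\|_2-y^TMy .
\end{equation}
Let $(\mu,V)$ be optimal in \eqref{eq m}. Then $g^T\mu\ge0$, because $(-\mu,V)$ is also feasible. Let $u$ be Gaussian with mean $\mu$ and second moment $V$, and take $y=cu$. Since $\E\|u_i\|_2^2\le d_i^2$, inequality \eqref{eq gauss} and the Cauchy--Schwarz inequality give
\[
d_i\,\E\|(g+My)_i\|_2\ge c\,\E\{u_i^T(g+My)_i\}.
\]
Taking expectations in \eqref{eq dual},
\[
f^*\ge2c\big(g^T\mu+c\Tr(MV)\big)-c^2\Tr(MV)=2c\,g^T\mu+c^2\Tr(MV)\ge c^2m .\qedhere
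\]
\end{proof}

\begin{lemma}[Bri\"et, Regev and Saket {\cite[Theorem~1.3]{briet}}]\label{lem brs}
For every fixed $1\le c<\pi/2$, it is NP-hard to approximate
\[
\max_{z\in\{\pm1\}^k}\Big\|\sum_{i=1}^kz_ia_i\Big\|_2^2
\]
within the factor $c$, given rational vectors $a_1,\dots,a_k$.
\end{lemma}

The result is stated in \cite{briet} for the square root of this quantity, which is the norm of the map $x\mapsto(a_i^Tx)_{i\le k}$ from $\ell_2$ to $\ell_1$.

\end{document}
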